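# Optimal Differentially Private Incentive Prices for Traffic Offload to Public Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that pays passengers to take public transport must learn a suitable price from their responses, and the prices it posts leak their private inconvenience costs. For this one-way communication setting, Niu and Clark state Hannan consistency with a privacy budget that is linear in the horizon $T$. We determine the optimal trade-off. With $N$ passengers, $S$ origin-destination pairs and $L$-Lipschitz responses, the minimax regret of an $\epsilon$-differentially private price sequence is, up to universal constants,
$$\min\{NT,\;N\kappa+ST\phi\},\qquad \kappa=1+\ln L,$$
where $\phi=\kappa/\epsilon$ for $\epsilon\le\kappa$ and $\phi=e^{(\kappa-\epsilon)/2}$ otherwise. In particular, a total budget of $\ln T\pm O(1)$ is necessary and sufficient for regret $O(\sqrt T)$. When the required offload is revealed only after each price is posted, a budget of $O(\log^3T)$ gives regret $\tilde O(\sqrt T)$. Finally, almost sure Hannan consistency is attainable if and only if the budget is unbounded, however slowly it grows.

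## I. Introduction

Congested cities can relieve their roads by paying drivers to use public transport. The right payment depends on how much the switch inconveniences each passenger, which the government does not know. It can learn by posting a price, observing the response and adjusting. Since prices are public, every adjustment discloses something about the passengers.

Niu and Clark [1] formalized this interaction as the one-way communication setting. Their guarantee [1, Theorems 3 and 4] states that a noisy gradient method is Hannan consistent and $(T-\sum_{t<T}\eta_t)\epsilon_0$-differentially private. Here $\epsilon_0$ is the per-round parameter and $\eta_t=t^{-1/2}$, so the total budget is $(1-o(1))T\epsilon_0$.

There are three obstacles to a smaller budget. First, the same passengers respond in every round, so one passenger affects all $T$ observations. Second, the government learns only by posting prices, so its search is itself public. Third, the social cost need not be convex in the price.

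This paper overcomes these obstacles, with the following results.

- We find the minimax regret up to universal constants, simultaneously in $T,\epsilon,N,S$ and $L$ (Theorem 1). For $\epsilon\le1$, privacy costs $O(\kappa/\epsilon)$ per round and origin-destination pair, whatever the population and horizon. For $0\le a<1$, regret $O(T^a)$ takes a budget of $2(1-a)\ln T\pm O(1)$.
- We show that a budget of $O(\log^3T)$ gives regret $\tilde O(\sqrt T)$ even when the required offload is arbitrary and is revealed only after each round (Theorem 2).
- We show that the linear budget in [1] can be replaced by any unbounded function of $T$, and by no bounded one, while retaining almost sure Hannan consistency (Theorem 3).

Section II reviews related work and Section III gives the model. Sections IV and V treat known and unknown requirements, respectively. Section VI concludes.

## II. Related Work

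We first discuss pricing. Besides the setting studied here, [1] treats a two-way auction, which we do not consider. Jalota, Sun and Azizan [2] learn prices for strongly convex suppliers without privacy, and show that bisection has constant regret for constant demand. Diana et al. [3] privately select one clearing price from reported values, with a loss proportional to $1/\epsilon$ and to the logarithm of the number of candidate prices. Private tolls [4] and private online allocation [5] also use reports from the agents. In our setting there are no reports, and every trial price must be protected.

In private online learning, Asi et al. [6] obtain the near-optimal regret $\tilde O(\sqrt T+1/\epsilon)$ when adjacent inputs differ in one round. A passenger affects every round, so group privacy turns this into $\tilde O(\sqrt T+T/\epsilon)$, even with full information about the losses. That bound needs a budget of about $\sqrt T$ to give regret $\tilde O(\sqrt T)$. Our budgets are exponentially smaller. Theorem 2 borrows from [6] the ideas of following only a few experts and of tracking the learner's advantage from a fictitious head start. Their randomized rule uses polylogarithmically many experts for general losses. We use convexity to obtain a deterministic rule with $O(\log^2T)$ experts.

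Several other ingredients are known. Private binary search usually adds fresh noise to each comparison, as in [7]. Our search reuses one noise value, in the manner of objective perturbation [8], and we show that this protects the entire search path. Its first stage uses the $\ell_\infty$ noise of [9], [10]. The rate $e^{-\epsilon/2}$ appears in the staircase mechanism for a real-valued query [11]. Our privacy lower bounds are packing arguments [9]. The conflict between a finite budget and exact convergence is known for average consensus [12], and the necessity part of Theorem 3 is an argument of that kind.

## III. Problem Formulation

### A. Problem Overview

There are $N$ passengers and $S\le N$ origin-destination (OD) pairs. Passenger $i$ can offload an amount $q\in[0,\bar q_{i,s}]$ on pair $s$ at cost $C_{i,s}(q)$. The cost is continuous, increasing and strictly convex, with $C_{i,s}(0)=0$. Each passenger has positive capacity $\bar q_{i,s}$ on at most one pair, and units are chosen so that $\bar q_{i,s}\le1$. We call the collection of costs and capacities a *profile*.

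At unit price $p\ge0$ the passenger supplies
$$q_{i,s}(p)=\arg\max_q\{pq-C_{i,s}(q)\}.$$
This response is continuous and nondecreasing, and it vanishes at $0$. Let $F_s=\sum_iq_{i,s}$.

A profile is *$L$-regular*, for $L\ge1$, if every response is $L$-Lipschitz. This holds for $1/L$-strongly convex costs. The regret bound of [1] likewise depends on the derivatives of the responses. Its proof also takes the responses to be concave, which we do not assume.

### B. Interaction with One-way Communication

In round $t$ the government requires offload $Q_{s,t}\ge0$ on pair $s$. It posts prices $p_{s,t}$ and then observes the responses. The social cost of price $p$ is
$$\ell_{s,t}(p)=\sum_iC_{i,s}(q_{i,s}(p))+\beta_s[Q_{s,t}-F_s(p)]^+ .$$
We measure money on each pair so that $\beta_s=1$. In the original units, the regret of pair $s$ is multiplied by $\beta_s$. As in [1], the regret is
$$R(T)=\sum_s\Big\{\sum_{t\le T}\ell_{s,t}(p_{s,t})-\min_{p\ge0}\sum_{t\le T}\ell_{s,t}(p)\Big\}.$$

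The requirements form an arbitrary fixed sequence and are not private. In [1] the government sets them from its forecast for the horizon, so Section IV takes them as known. In Section V, $Q_{s,t}$ is revealed only after round $t$. Our policies observe only the totals $F_s(p_{s,t})$. Our lower bounds allow a policy to observe individual responses.

**Remark 1.** A consistent policy must use the requirements in some way. For one passenger with $C(q)=q^2/2$, the excess costs of a price under $Q\equiv0$ and $Q\equiv1$ are $q^2/2$ and $(1-q)^2/2$, whose sum is at least $1/4$. The update rule in the arXiv version of [1] does not involve $Q_{s,t}$. We therefore compare with its guarantees as stated, but do not rely on them.

### C. Notion of Privacy

Two profiles are *adjacent* if they differ in one cost function $C_{i,s}$, including its capacity. This covers the arrival or departure of a passenger. A move between OD pairs counts as two changes.

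**Definition 1.** A policy is *$\epsilon$-differentially private* ($\epsilon$-DP) over $T$ rounds if, for all requirements, all adjacent profiles and all events $E$, the two laws $P,P'$ of $(p_{s,t})_{s\le S,t\le T}$ satisfy $P(E)\le e^\epsilon P'(E)$.

Thus $\epsilon$ is the total budget for a passenger's entire participation. Our policies treat the OD pairs separately with independent randomness, so it suffices to prove privacy for one pair. We drop $s$ when a pair is fixed. Primes refer to an adjacent profile, never to derivatives.

We write $\mathrm{Lap}(b)$ for the law with density $e^{-|z|/b}/(2b)$. We use post-processing, composition, group privacy and the Laplace mechanism in their standard forms [13].

## IV. Solution for Known Requirements

Let $R^*(T,\epsilon)$ be the infimum, over $\epsilon$-DP policies, of the supremum of $\mathbb E R(T)$ over $L$-regular profiles and requirements. Put $\kappa=1+\ln L$ and
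$$\phi=\begin{cases}\kappa/\epsilon,&\epsilon\le\kappa,\\ e^{(\kappa-\epsilon)/2},&\epsilon>\kappa.\end{cases}$$

**Theorem 1.** There is a universal constant $c_0>0$ such that, for all $T\ge1$, $N\ge S\ge1$, $L\ge1$ and $\epsilon>0$,
$$c_0\min\{NT,\,N\kappa+ST\phi\}\le R^*(T,\epsilon)\le\min\{NT,\,3N\kappa+54ST\phi\}.$$

We first relate social cost to market clearing. We then give the mechanism, and finally the lower bounds.

### A. Solution Approach

**Lemma 1.** For all $p,v\ge0$,
$$\ell_t(p)-\ell_t(v)=\int_v^p\big(u-\mathbf 1\{Q_t>F(u)\}\big)\,dF(u).\tag{1}$$
Hence a best fixed price lies in $[0,1]$, and on this interval $|\ell_t(p)-\ell_t(v)|\le|F(p)-F(v)|\le N$.

*Proof.* The convex function $p\mapsto\max_q\{pq-C_i(q)\}$ vanishes at $0$ and has derivative $q_i(p)$. Therefore
$$C_i(q_i(p))=pq_i(p)-\int_0^pq_i(u)\,du=\int_0^pu\,dq_i(u).\tag{2}$$
Summing over $i$ and adding the change in $[Q_t-F]^+$ gives (1). The integrand is nonnegative for $u\ge1$, and lies in $[-1,1]$ for $u\le1$. ∎

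For $p\in(0,1]$, let $V(p)$ be the $\lceil pT\rceil$-th largest of $Q_1,\dots,Q_T$. Define the excess supply $G=F-V$. It is nondecreasing, and posting $p$ reveals $G(p)$. Call $p\in[0,1]$ *$\rho$-clearing*, for $\rho\ge0$, if $G\le\rho$ on $(0,p)$ and $G\ge-\rho$ on $(p,1)$.

**Lemma 2.** If $p$ is $\rho$-clearing, then $\sum_t\ell_t(p)\le\min_v\sum_t\ell_t(v)+T\rho$.

*Proof.* Let $H(u)=T^{-1}\#\{t:Q_t>F(u)\}$. If $F(u)<V(u)$ then $H(u)\ge u$, and otherwise $H(u)<u$. By (1), the average excess cost of $p$ over $v\in[0,1]$ is $\int_v^p(u-H(u))\,dF(u)$.

Suppose $v<p$. The integrand is at most $1$, and is positive only where $F(u)\ge V(u)$. For such $u$ and every $y\in[u,p)$ we have $F(u)\ge V(y)\ge F(y)-\rho$. By continuity, $F(u)\ge F(p)-\rho$. These points therefore have $dF$-measure at most $\rho$.

Suppose $v>p$. The excess is $\int_p^v(H(u)-u)\,dF(u)$. The integrand is at most $1$, and is positive only where $F(u)<V(u)$. For such $u$ and every $y\in(p,u)$ we have $F(u)<V(y)\le F(y)+\rho$. Thus $F(u)\le F(p)+\rho$, and the measure is again at most $\rho$. ∎

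### B. Incentive Mechanism Design with Privacy Guarantees

A *bisection step* on $[a,b]$, with function $W$ and threshold $Z$, posts the midpoint $p$. It keeps $[a,p]$ if $W(p)\ge Z$ and keeps $[p,b]$ otherwise.

Algorithm 1 adds a slope $\lambda$ to $G$ and bisects against a single secret threshold. The threshold hides one passenger's effect on the value of $G$, and the slope hides the effect on its increments. For small $\epsilon$, a coarse search first limits the bias caused by the slope. For large $\epsilon$, the slope is used only with small probability.

**Algorithm 1: Computation of private incentive prices for one OD pair.**

1. If $\epsilon<\kappa+3$:
   - Set $k=1+\lceil\log_2L\rceil$, and draw $\xi\in\mathbb R^k$ with density proportional to $e^{-\epsilon\|\xi\|_\infty/2}$.
   - Starting from $[0,1]$, take $k$ bisection steps with function $G$ and thresholds $\xi_1,\dots,\xi_k$. Call the resulting interval $I$.
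   - Set $\lambda=4L/\epsilon$ and independently draw $Z\sim\mathrm{Lap}(4/\epsilon)$.
2. If $\epsilon\ge\kappa+3$:
   - Set $I=[0,1]$, $\xi=0$ and $\gamma=e^{(\kappa+3-\epsilon)/2}$.
   - With probability $1-\gamma$, set $\lambda=0$ and draw $Z$ uniformly from $[-\gamma,\gamma]$. Otherwise set $\lambda=1$ and draw $Z\sim\mathrm{Lap}(1)$.
3. In all remaining rounds, take bisection steps starting from $I$, with function $W(p)=G(p)+\lambda(p-\min I)$ and the same threshold $Z$.

In the analysis we let the bisection continue forever. The next lemma shows why the number of steps does not affect privacy.

**Lemma 3.** Let $W$ be nondecreasing and $W'$ strictly increasing on the interior of $I$. Suppose that $|W-W'|\le r$ and that, for some $B\ge1$,
$$W(b)-W(a)\le B\,(W'(b)-W'(a))\quad\text{for all }a<b.$$
Let $Z,Z'$ have densities satisfying $g(z)\le Ag'(z')$ whenever $|z-z'|\le r$. Then every nonempty finite sequence of bisection outcomes is at most $AB$ times as likely under $(W,Z)$ as under $(W',Z')$.

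*Proof.* Give both functions the values $-\infty$ and $+\infty$ at the left and right endpoints of $I$. An outcome sequence determines a proper subinterval $[a,b]$. By monotonicity, it occurs exactly when $W(a)<Z\le W(b)$.

If both bounds are finite, let $\psi$ be the affine map taking $W'(a),W'(b)$ to $W(a),W(b)$. Its slope lies in $[0,B]$. It moves each endpoint, and hence each intermediate point, by at most $r$. Thus
$$\int_{W(a)}^{W(b)}g(z)\,dz\le B\int_{W'(a)}^{W'(b)}g(\psi(z))\,dz\le AB\int_{W'(a)}^{W'(b)}g'(z)\,dz.$$
If one bound is infinite, use the translation that matches the finite bounds. ∎

**Lemma 4.** Algorithm 1 is $\epsilon$-DP on $L$-regular profiles.

*Proof.* Adjacent profiles satisfy
$$|G-G'|\le1,\qquad G(b)-G(a)\le G'(b)-G'(a)+L(b-a)\quad(a<b).\tag{3}$$
The prices are a function of the bisection outcomes. Fix a sequence of outcomes long enough to determine the first $T$ prices and to reach Step 3.

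*Case $\epsilon<\kappa+3$.* The sequence fixes $p_1,\dots,p_k$ and $I$. Its first $k$ outcomes occur exactly when $\xi$ lies in a fixed orthant translated by $(G(p_j))_{j\le k}$. By (3), this translation changes by at most $1$ in $\ell_\infty$, which changes the probability by a factor of at most $e^{\epsilon/2}$.

The remaining outcomes depend on the independent variable $Z$. Lemma 3 applies to them with $r=1$, $A=e^{\epsilon/4}$ and $B=1+L/\lambda\le e^{\epsilon/4}$. The product of the three factors is at most $e^\epsilon$.

*Case $\epsilon\ge\kappa+3$.* Let $P_\lambda,P'_\lambda$ be the probabilities of the sequence given $\lambda\in\{0,1\}$. We compare both $P_0$ and $P_1$ with $P'_1$, using (3) and Lemma 3.

For $P_0$ take $r=2$, $B=L$ and $A=e^3/\gamma$. This value of $A$ is valid because $\gamma\le1$ and the $\mathrm{Lap}(1)$ density is at least $e^{-3}/2$ on $[-3,3]$. For $P_1$ take $r=1$, $B=2L$ and $A=e$. The unconditional probabilities $P,P'$ satisfy $P'\ge\gamma P'_1$, so
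$$P\le P_0+\gamma P_1\le\frac{(e^3+2e)L}{\gamma}P'_1\le\frac{e^4L}{\gamma^2}P'=e^\epsilon P'.\qquad∎$$

**Lemma 5.** Algorithm 1 has $\mathbb ER(T)\le\min\{NT,\,3N\kappa+54ST\phi\}$.

*Proof.* Fix a pair with $N_s$ passengers of positive capacity. The intervals shrink to a point $\hat p$. We claim that $\hat p$ is $\rho$-clearing for
$$\rho=\|\xi\|_\infty+|Z|+\lambda|I|.$$
If $0<u<\hat p$, some posted price $a>u$ became a left endpoint. Either $G(a)<\xi_j$ for some $j$, or $G(a)\le W(a)<Z$. Hence $G(u)\le\rho$. If $\hat p<u<1$, some posted price $b<u$ became a right endpoint. Either $G(b)\ge\xi_j$ for some $j$, or $G(b)\ge Z-\lambda|I|$. Hence $G(u)\ge-\rho$.

In Step 1, $\|\xi\|_\infty$ has a Gamma law with shape $k\le2\kappa$ and scale $2/\epsilon$. Therefore
$$\mathbb E\rho\le(2k+8)/\epsilon\le12\kappa/\epsilon\le12e^{3/2}\phi\le54\phi.$$
In Step 2, $\mathbb E\rho\le3\gamma=3e^{3/2}\phi$.

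Since $|p_t-\hat p|\le2^{-t}$, Lemma 1 gives
$$\sum_t|\ell_t(p_t)-\ell_t(\hat p)|\le N_s\sum_{t\ge1}\min\{1,L2^{-t}\}\le3N_s\kappa.$$
Apply Lemma 2 and sum over the pairs, using $\sum_sN_s\le N$. The bound $NT$ follows directly from Lemma 1. ∎

### C. Optimality of the Incentive Design

Assume for now that $L\ge16$. Assign $n=\lfloor N/S\rfloor\ge N/(2S)$ passengers to each pair. A passenger with capacity $1$ and cost $aq+q^2/(2L)$ has the response $\min\{1,L[p-a]^+\}$. We call this a *ramp* on $(a,a+1/L)$.

In the instances below, every passenger with positive capacity has a ramp inside $[1/4,3/4]$. The requirement is a constant $Q\le F(1)$. Since $dF$ is supported in $[1/4,3/4]$, equation (1) gives
$$\ell_t(p)-\min_v\ell_t(v)\ge\tfrac14|F(p)-Q|\quad\text{for all }p\ge0.\tag{4}$$

We draw the instances on different pairs independently. To bound the expected regret on one pair, we condition on the instances of the others. The resulting bounds add over the pairs.

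**Lemma 6.** For each of the following statements there is a distribution of such instances under which it holds on every pair. The implied constants are universal.

(a) Every policy has expected regret $\Omega(n\min\{T,\kappa\})$.

(b) If $\epsilon\le\kappa/4$, every $\epsilon$-DP policy has expected regret $\Omega(T\min\{n,\kappa/\epsilon\})$.

(c) Every $\epsilon$-DP policy has expected regret $\Omega(T\min\{1,\sqrt{Le^{-\epsilon}}\})$.

*Proof.* Let $m=\lfloor L/2\rfloor\ge8$. Choose disjoint open intervals $I_1,\dots,I_m$ of length $1/L$ in $[1/4,3/4]$, and draw $j$ uniformly from $\{1,\dots,m\}$.

(a) Give all $n$ passengers the ramp on $I_j$, and set $Q=n/2$. Fix the randomness of the policy. Until a price falls in $I_j$, the responses in each round are all $0$ or all $1$. A first hit within $t$ rounds must therefore occur at one of at most $2^t-1$ prices that do not depend on $j$.

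For $t=\min\{T,\lfloor\log_2m\rfloor-1\}$, such a hit has probability at most $1/2$. By (4), each miss costs at least $n/8$. The expected regret is at least $nt/16$.

(b) Let $\nu=\min\{n,\lfloor\kappa/(4\epsilon)\rfloor\}\ge1$. Give $\nu$ passengers the ramp on $I_j$, give the others zero capacity, and set $Q=\nu/2$. Let $P_j$ be the law of $p_t$. Let $P_0$ be its law under the same requirement when all $n$ capacities are zero. Group privacy gives
$$\frac1m\sum_jP_j(I_j)\le\frac{e^{\nu\epsilon}}m\sum_jP_0(I_j)\le\frac{e^{\kappa/4}}m\le\frac12,$$
since $e^{\kappa/4}\le L/5\le m/2$ for $L\ge16$. By (4), each round costs at least $\nu/16$ in expectation.

(c) Use one passenger, whose ramp has center $c$ uniform on $\mathcal A=[9/32,23/32]$, and set $Q=1/2$. Fix $t$, let $P_c$ be the law of $p_t$, and put
$$\theta=\mathbb E|F(p_t)-Q|=\mathbb E\min\{\tfrac12,L|p_t-c|\}.$$
Suppose $\theta<1/4$, and let $E_c=\{p:L|p-c|\le2\theta\}$. Markov's inequality gives $\int_{\mathcal A}P_c(E_c)\,dc\ge|\mathcal A|/2=7/32$.

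Fix $c'\in\mathcal A$. If $|c-c'|\ge1/L$, then $E_c\subseteq\{p:L|p-c'|\ge1/2\}$. Moreover, each $p$ belongs to $E_c$ for a set of centers $c$ of length at most $4\theta/L$. Any two of these profiles are adjacent, so
$$\frac{4\theta}{L}P_{c'}\big(L|p-c'|\ge\tfrac12\big)\ge\int_{c\in\mathcal A,\,|c-c'|\ge1/L}P_{c'}(E_c)\,dc\ge e^{-\epsilon}\Big(\frac7{32}-\frac2L\Big)\ge\frac3{32}e^{-\epsilon}.$$
Averaged over $c'$, the probability on the left is at most $2\theta$. Hence $8\theta^2/L\ge3e^{-\epsilon}/32$. In all cases $\theta\ge\min\{1/4,\sqrt{Le^{-\epsilon}}/10\}$, and (4) completes the proof. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give the upper bound.

Let $L\ge16$. Summing Lemma 6(a) over the pairs gives $\Omega(\min\{NT,N\kappa\})$. We also have the lower bound $\Omega(\min\{NT,ST\phi\})$. For $\epsilon\le\kappa/4$ it follows from (b). For $\epsilon>\kappa/4$ it follows from (c), because then $\phi\le4\min\{1,e^{(\kappa-\epsilon)/2}\}$. The larger of the two lower bounds has the claimed order.

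For $L<16$, take the instances for $L=16$. Divide capacities and requirements by $16$, and replace each cost $C(q)$ by $C(16q)/16$. The responses become $1$-Lipschitz and the regret is divided by $16$. This suffices because the claimed bound is nondecreasing in $L$. ∎

Solving $T\phi=O(T^a)$ for $\epsilon$ gives the budget up to an additive constant.

**Corollary 1.** Fix $N,S,L$ and $0\le a<1$. Worst-case expected regret $O(T^a)$ is attainable with budgets $\epsilon_T$ if and only if $\epsilon_T\ge2(1-a)\ln T-O(1)$.

## V. Solution for Unknown Requirements

The government now learns $Q_t$ only after posting $p_t$. We first treat a given horizon, and then give a single policy for all horizons.

### A. Incentive Mechanism Design for a Finite Horizon

**Theorem 2.** Let $T\ge\max\{2,L\}$. There is a policy for unknown requirements that, on $L$-regular profiles, is $O(\log^3T)$-DP and satisfies
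$$\mathbb ER(T)=O\big(SN\sqrt T\,(\sqrt L+\log^{3/2}T)\big).$$
The implied constants are universal.

For fixed $N,S,L$, Theorem 1 shows that this regret requires a budget of at least $(1-o(1))\ln T$.

The policy makes the prices depend on only $O(\log^2T)$ points of the supply curve. The following lemma selects these points.

**Lemma 7.** Let $T\ge2$ and $\bar z\le T$. Suppose that at most $T$ convex losses $h_t$ on $\{0,\dots,\bar z\}$ are revealed one after each round, with $\max h_t-\min h_t\le1$. There is an online rule that maintains a growing pool of points and a distribution $\pi_t$ on the pool, with the following properties.

(i) The pool is chosen deterministically and has $O(\log^2T)$ points.

(ii) The distribution $\pi_t$ depends only on the pool points, their entry times and their past losses.

(iii) With $\hat h_t=\mathbb E_{z\sim\pi_t}h_t(z)$, we have $\sum_t\hat h_t-\min_z\sum_th_t(z)=O(\sqrt T\log^{3/2}T)$.

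*Proof.* *Weights.* We use a standard sleeping-experts construction (cf. [14]). Put $r_t(z)=\hat h_t-h_t(z)\in[-1,1]$ and $\eta=\frac12\sqrt{\ln T/T}$. In round $t$, consider all pairs $(z,\tau)$ such that $\tau\le t$ and $z$ is in the pool in round $\tau$. Give such a pair the weight $\prod_{u=\tau}^{t-1}(1+\eta r_u(z))$. Let $\pi_t(z)$ be proportional to the total weight of the pairs with point $z$. This gives (ii).

An update preserves the total weight, because $r_t$ has mean zero under $\pi_t$. At most $2T^2$ pairs enter, each with weight $1$, so no weight exceeds $2T^2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, every $z$ in the pool in round $\tau$ satisfies
$$\sum_{u=\tau}^tr_u(z)\le\sigma:=\frac{\ln(2T^2)}\eta+\eta T\quad\text{for all }t\ge\tau.\tag{5}$$
Here $1\le\sigma=O(\sqrt{T\log T})$.

*Phases.* Set $K=\lceil7\log_2(32T)\rceil$ and $M=12K\sigma$. Define
$$d_t(z)=M-\sum_{u\le t}r_u(z),\qquad D_t=\min_zd_t(z).$$
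The function $d_t$ is convex, and $|d_t-d_{t-1}|\le1$.

The first phase starts at time $0$. For a phase starting after round $a$, let
$$D=D_a,\qquad J=\{z:d_a(z)\le4D\},\qquad w=|J|,\qquad g=\lceil w/(64K)\rceil.$$
The set $J$ is an interval of integers. Add to the pool every $g$-th point of $J$, both endpoints of $J$, and the two outer neighbors of $J$ where they exist. This adds at most $64K+4$ points.

The phase ends at the first $b>a$ with $D_b\ge2D$ (a *rise*) or $D_b\le(1-1/K)D$ (a *fall*). The next phase then starts.

Within a phase, $D_t\ge(1-1/K)D-1$. Hence, throughout the first $K$ phases,
$$D_t\ge(1-1/K)^KM-K\ge2K\sigma.\tag{6}$$
We show that fewer than $K$ phases are completed. Property (i) then follows, and (6) bounds the regret by $M$, which gives (iii).

Consider one of the first $K$ phases. For $a\le t\le b$, every minimizer of $d_t$ lies in $J$. This is clear for $t=a$. If $y\in J$ minimizes $d_{t-1}$, then $d_t(y)<2D+1$. By (5), an outer neighbor $o$ has $d_t(o)>4D-\sigma\ge2D+1$. Convexity then excludes a minimizer at or beyond $o$, which completes the induction. Let $z\in J$ minimize $d_b$.

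*A rise multiplies $w$ by at most $16$.* Here $D_b\le2D+1$. An outer neighbor $o$ satisfies $|o-z|\le w$ and
$$d_b(o)-D_b\ge2D-\sigma-1\ge D_b/2.$$
By convexity, $d_b(y)>4D_b$ whenever $|y-z|>6w$. The next interval thus has at most $12w+1\le16w$ points.

*A fall at least halves $w$.* The function $\Gamma=d_a-d_b$ is concave, and $\Gamma(z)\ge D/K\ge2\sigma$. By (5), $\Gamma\le\sigma$ at the points added for this phase, so $z$ is not among them. It follows that $w>64K$, and hence $g\le w/(32K)$.

There is an added point within distance $g$ on each side of $z$, and $\Gamma\le\Gamma(z)/2$ at these points. For $|y-z|\ge8Kg$, concavity gives
$$\Gamma(y)\le\Gamma(z)\Big(1-\frac{|y-z|}{2g}\Big)\le-3K\,\Gamma(z)\le-3D.$$
Thus $d_b(y)\ge4D>4D_b$. The next interval has at most $16Kg\le w/2$ points.

*Counting.* Suppose that $K$ phases are completed, $U$ of them by a rise. Initially $w\le2T$, and always $w\ge1$. Therefore $2T\cdot16^U2^{-(K-U)}\ge1$, that is,
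$$K\le5U+\log_2(2T).$$
By (6), a fall multiplies $D$ by at least $1-2/K$. After these phases,
$$2MT\ge M+T\ge D\ge M2^U(1-2/K)^K\ge M2^U/16.$$
Hence $U\le\log_2(32T)$ and $K\le6\log_2(32T)$, a contradiction. ∎

*Proof of Theorem 2.* Fix a pair. Let $f=F/N$ and $m=\lceil\sqrt{LT}\rceil\le T$. In the first $m$ rounds, post $1/m,2/m,\dots,1$. These prices do not depend on the profile.

*Convex losses.* For each integer $0\le z\le\bar z:=\lfloor mf(1)\rfloor$, let $P_z$ be the least nonnegative multiple of $1/m$ with $f(P_z)\ge z/m$. Define
$$c_z=\frac1m\sum_{y=1}^zP_y,\qquad h_t(z)=c_z+[Q_t/N-z/m]^+.$$
The function $h_t$ is convex, with increments in $[-1/m,1/m]$. The government can compute it once $Q_t$ is revealed.

Let $f^{-1}(v)=\min\{p:f(p)\ge v\}$. By (2), $\ell_t(p)/N=\Psi_t(f(p))$ for $p\in[0,1]$, where
$$\Psi_t(v)=\int_0^vf^{-1}(x)\,dx+[Q_t/N-v]^+.$$
The function $\Psi_t$ is $1$-Lipschitz on $[0,f(1)]$. We have $0\le P_z-f^{-1}(z/m)\le1/m$, and the right Riemann sum of the monotone function $f^{-1}$ has error at most $1/m$. Consequently,
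$$0\le h_t(z)-\Psi_t(z/m)\le2/m,\qquad 0\le f(P_z)-z/m\le L/m.$$
For all $z$ and all $p\in[0,1]$, this gives
$$\frac{\ell_t(P_z)}N\le h_t(z)+\frac Lm,\qquad h_t(\lfloor mf(p)\rfloor)\le\frac{\ell_t(p)}N+\frac3m.$$

In the remaining rounds, run Lemma 7, draw $z\sim\pi_t$ and post $P_z$. The expected regret on this pair is at most
$$N\big(m+(L+3)T/m+O(\sqrt T\log^{3/2}T)\big).$$

*Privacy.* For each pool point, record its entry time together with $(z,P_z,c_z)$. Call the list of records the *script*. Since $c_z$ is a multiple of $m^{-2}$ in $[0,1]$, a record has $T^{O(1)}$ possible values. By (i), the script is a deterministic function of the profile and the requirements, with values in a fixed set $\Sigma$ satisfying $\ln|\Sigma|=O(\log^3T)$. By (ii), the law of the prices depends on the profile only through the script.

Modify the policy as follows. At the outset, with probability $1/T$, draw a uniform element of $\Sigma$ and use it in place of the true script. Post $0$ whenever that script leaves the rule undefined.

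For any profile and requirements, each script is now used with probability between $1/(T|\Sigma|)$ and $1$. By post-processing, the prices are $\ln(T|\Sigma|)$-DP. The modification adds at most $N$ to the expected regret of each pair. Summing over the pairs proves the theorem. ∎

### B. Hannan Consistency

A policy is *Hannan consistent* if $\limsup_TR(T)/T\le0$ almost surely, for every profile and every sequence of requirements. The following theorem needs no Lipschitz condition.

**Theorem 3.** Let $\epsilon(T)\ge0$ be nondecreasing. There is a Hannan consistent policy for unknown requirements that is $\epsilon(T)$-DP over the first $T$ rounds, for every $T$, if and only if $\epsilon(T)\to\infty$. Necessity holds even for $1$-regular profiles and a known constant requirement.

*Proof.* *Sufficiency.* Fix a pair, and divide time into blocks, with block $j$ of length $j$. Choose $j_1<j_2<\cdots$ such that $j_m\ge m^2$ and the budget at the first round of block $j_m$ is at least $\sum_{i\le m}i^2$. Post $0$ before block $j_1$.

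In the first $m$ rounds of block $j_m$, post $1/m,\dots,1$. For $1\le k\le m$, add independent $\mathrm{Lap}(1/m)$ noise to $F(k/m)$ and clip to $[0,N]$, obtaining $\tilde F_k$. Set $\tilde F_0=0$ and
$$\tilde\ell_t(k/m)=\frac km\tilde F_k-\frac1m\sum_{i=1}^k\tilde F_i+[Q_t-\tilde F_k]^+.$$
In the other rounds of blocks $j_m\le j<j_{m+1}$, choose among these $m+1$ prices by exponential weights on $\tilde\ell_t$, restarting in each block.

The $m$ observations have $\ell_1$-sensitivity at most $m$, so their noisy versions are $m^2$-DP. The prices depend on the profile only through the noisy values. Composition and the choice of $j_m$ give the required privacy for every $T$.

Let $\zeta_m$ be the largest absolute noise at stage $m$. Since $\Pr(\zeta_m>m^{-1/2})\le me^{-\sqrt m}$, the Borel–Cantelli lemma gives $\zeta_m\to0$ almost surely. By (2), $|\tilde\ell_t-\ell_t|\le3\zeta_m+N/m$ on the grid.

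In each round, $\tilde\ell_t$ varies by at most $3N$ over the grid. The mean regret of exponential weights over at most $j$ rounds is therefore at most $3N\sqrt{j\ln(m+1)}$ [15, Theorem 2.2]. Let $\omega$ be the modulus of continuity of $F$ on $[0,1]$. Given the noise, the mean regret in block $j$ against any fixed price is at most
$$Nm+3N\sqrt{j\ln(m+1)}+j\big(6\zeta_m+2N/m+\omega(1/m)\big).$$
This is $o(j)$ almost surely, because $m\le\sqrt j$ and $m\to\infty$.

The completed blocks thus contribute $o(T)$, and the unfinished block contributes $O(N\sqrt T)$. Realized costs differ from their conditional means by martingale differences bounded by $N$. Their sum is $o(T)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma.

*Necessity.* Suppose that $\epsilon(T)\le\bar\epsilon$ for all $T$. Let $Q\equiv1/4$ on one pair, and consider two adjacent profiles with a single active passenger, whose responses are $\min\{1,p\}$ and $\min\{1,p/2\}$. By (1), the two social costs decrease up to their unique minimizers $1/4$ and $1/2$, and are nondecreasing afterwards. The sum of the two excess costs is therefore bounded below by a positive constant, uniformly in $p$. No price sequence has vanishing average regret for both profiles.

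Let $P,P'$ be the two laws of the infinite price sequence. The inequality $P\le e^{\bar\epsilon}P'$ holds on events determined by finitely many rounds, and extends to all events by the monotone class theorem. Under a consistent policy, vanishing average regret for the second profile has $P'$-probability one, and hence $P$-probability one. Vanishing average regret for the first profile also has $P$-probability one. This is a contradiction. ∎

## VI. Conclusions

We determined the minimax regret of private incentive pricing under one-way communication, up to universal constants and at every privacy level. A bisection that reuses one noise value attains it. The budget needed for regret $O(\sqrt T)$ is $\ln T\pm O(1)$, and any unbounded budget suffices for Hannan consistency. When the requirements are revealed only after pricing, the least budget for regret $\tilde O(\sqrt T)$ lies between $(1-o(1))\ln T$ and $O(\log^3T)$. Its exact order remains open.
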